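\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\renewcommand{\labelenumi}{\arabic{enumi})}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sch}{sc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title{\bf Clipped Laguerre-MPPI: Search Dimension, Stability,\\ and Sample Size under Input Bounds}
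\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laguerre-MPPI replaces the input sequence of Model Predictive Path Integral control (MPPI) by a few basis coefficients.
This paper asks what this reduction loses when the inputs are bounded.
We first consider single-input nonlinear cascades of order $n$, which include all controllable single-input linear plants with real poles.
If the bounds are enforced by clipping, the first $n$ Laguerre functions reach exactly the same terminal states as all admissible input sequences, for every horizon.
A selection of Laguerre functions has this property if and only if it contains the first $n$.
Without clipping and for $n\ge2$, no proper subspace has it.
On a fixed time interval, $O(\eps^{-n^2})$ clipped samples attain any reachable target within $\eps$.
For $n\ge2$ and sampling periods below $\sqrt\eps$, a single update needs $\exp(\Omega(\eps^{-1/2}))$ samples if its sampling distribution does not depend on the target and is log-concave or independent in time.
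For controllable single-input linear plants with $n$ positive real poles, we also give a closed-loop guarantee.
With a suitable horizon, covariance, and terminal weight, $n$ coefficients and $\mathrm{poly}(1/\eps)$ samples practically stabilize the null-controllable region scaled by $1-\eps$, with high probability on finite time intervals.
A plant-dependent basis does the same for complex unstable poles and several inputs.
For such plants, we determine the exact logarithmic growth of the number of Laguerre functions needed to cover the scaled region.
\end{abstract}

\section{INTRODUCTION}

Model Predictive Path Integral control (MPPI)~\cite{Williams} simulates random input sequences and averages them with cost-dependent weights.
Its search space has one coordinate for each input channel and each step of the horizon.
Tahori et al.~\cite{Tahori} proposed Laguerre-MPPI, which samples a fixed number of Laguerre coefficients instead.
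For unconstrained linear-quadratic problems, they proved that the best attainable effective sample size does not decrease under this reduction.
They also found that some selections of basis functions destabilize the plant, and they left systematic selection open.

The reduction is useful only if the small search space still contains the inputs that the plant needs.
This is most doubtful when the actuators saturate, because a plant near its limits needs full effort and sharp reversals, whereas Laguerre functions are smooth.
Parameterized Model Predictive Control (MPC) usually treats the matter as a trade-off between the number of coefficients and the size of the feasible set~\cite{Wang,Rossiter,Muehlebach,Schurig}.
The questions are then how many functions are necessary, which ones, and how many samples they save.

The answers depend on how the bounds are enforced.
One may \emph{restrict} the coefficients so that the expansion satisfies the bounds, as parameterized MPC and truncated Gaussian samplers do.
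Alternatively, one may leave the coefficients free and \emph{clip} the expansion, as many MPPI implementations do.
This paper shows that the two choices differ fundamentally.
For cascades, clipping removes the trade-off altogether, and the advantage in sample size appears only when clipping is combined with correlation in time.

The contributions are the following.
\begin{enumerate}
\item For single-input nonlinear cascades of order $n$, the first $n$ clipped Laguerre functions reach every reachable terminal state, whatever the horizon and the pole. They must belong to every selection that does so. A restricted basis needs the full dimension if $n\ge2$. For general triangular plants, a number of functions proportional to the physical duration of the horizon suffices, however fast the sampling is (Section~\ref{sec:complete}).
\item For controllable linear plants with all poles in the open right half-plane, suitably tuned clipped MPPI with $n$ coefficients and $\mathrm{poly}(1/\eps)$ samples practically stabilizes $1-\eps$ times the null-controllable region, with high probability on finite time intervals. The Laguerre basis achieves this for one input and real poles, and a plant-dependent basis achieves it in general. Covering the same region with Laguerre functions takes $(\beta/\pi+o(1))\ln(1/\eps)$ of them per channel, where $\beta$ is the largest ratio of imaginary to real part among the poles (Section~\ref{sec:stability}).
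\item For cascades with $n\ge2$ on a fixed time interval and under fast sampling, clipped Laguerre sampling needs polynomially many samples in $1/\eps$ to attain a target within $\eps$. Conventional MPPI and truncated Gaussians in any basis need $\exp(\Omega(\eps^{-1/2}))$ samples in a single update (Section~\ref{sec:sampling}).
\end{enumerate}
These results concern reachability and stability. They do not assert optimality for running costs, and they do not treat state constraints.
The sample lower bounds concern one update from a distribution chosen before the target or the state is known. They do not exclude progress over many updates.

\textit{Notation:}
The map $\sat$ clips every entry to $[-1,1]$.
The Euclidean and $\ell_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$, and $e_i$ is the $i$-th unit vector.
The number of sign changes of a sequence $w$, after its zeros are deleted, is $\sch(w)$.
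For $u\in[-1,1]^T$, $\sch^+(u)$ is the largest number of sign changes obtained by replacing each entry with $|u(k)|<1$ by $1$ or $-1$.
The letters $C$ and $c$ denote positive constants that may change from line to line.
They never depend on the sampling period $\Delta$, the tolerance $\eps$, or the scale $R$ introduced below.

\section{PRELIMINARIES: LAGUERRE-MPPI}

\subsection{Plant and Basis Functions}
The plant $\dot x=f(x,u)$, with $x\in\R^n$ and $u\in[-1,1]^m$, is driven through a zero-order hold with period $\Delta$.
We identify an input sequence with the corresponding piecewise constant function, and write $x(k)$ for the state at time $k\Delta$.
The admissible sequences of length $T$ form the set $\cU:=[-1,1]^{m\times T}$.
For a fixed initial state, $E(U)$ denotes the terminal state $x(T)$ produced by $U\in\cU$.

Let $l_1,l_2,\ldots$ be the discrete-time Laguerre functions with pole $a\in(0,1)$.
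We use two standard properties~\cite{Wang,Tahori}.
They are orthonormal on $k\in\{0,1,\ldots\}$, and $l_i(k)$ is $a^k$ times a polynomial of degree $i-1$.
Hence
\[
\cP_d:=\mathrm{span}\{l_1,\ldots,l_d\}=\{a^kg(k)\mid g\text{ is a polynomial with }\deg g<d\}.
\]
We use the same symbol for the restrictions of these sequences to the horizon.

\begin{lemma}\label{lem:basis}
The space $\cP_d$ has the following properties.
\begin{enumerate}
\item If $0\ne q\in\cP_d$ and $w(k)q(k)\ge0$ for all $k$, then $\sch(w)\le d-1$. Conversely, if $\sch(w)\le d-1$, some $q\in\cP_d$ satisfies $w(k)q(k)>0$ whenever $w(k)\ne0$.
\item For every $o\in\R^T$, the set $\sat(o+\cP_d)\subset\R^T$ is compact. The set $\sat\cP_d$ contains every $u\in[-1,1]^T$ with $\sch^+(u)\le d-1$.
\item Let $g$ be a polynomial with $\deg g<d$ whose coefficient vector has norm one. For $t\ge0$, let $\varrho(t)$ be the minimum of $1$ and the distances from $t$ to the complex roots of $g$. Then $|g(t)|\ge(\varrho(t)/(2+t))^{d-1}$.
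\end{enumerate}
\end{lemma}
\begin{proof}
\textit{1)} Write $q(k)=a^kg(k)$, and suppose that $w$ alternates strictly at $k_0<\cdots<k_d$.
The divided difference $\sum_jg(k_j)/\prod_{i\ne j}(k_j-k_i)$ is zero, and no two of its terms have opposite signs.
Thus $g$ has $d+1$ roots, a contradiction.
For the converse, place one root at each sign change of $w$.

\textit{2)} The map $q\mapsto\sat(o+q)$ is affine on finitely many closed polyhedra that cover $\cP_d$.
Its image is therefore a bounded finite union of closed polyhedra.
If $u\notin\sat\cP_d$, the polyhedron $\sat^{-1}(u)$ is strictly separated from $\cP_d$.
Hence some $w\perp\cP_d$ in $\R^T$ has a positive inner product with all of $\sat^{-1}(u)$.
This forces $w\ne0$, and $w(k)u(k)\ge0$ wherever $|u(k)|=1$, so $\sch(w)\le\sch^+(u)$.
If $\sch^+(u)\le d-1$, then 1) gives $q\in\cP_d$ with $w^\top q>0$, a contradiction.

\textit{3)} Write $g(t)=g_0\prod_i(t-z_i)$.
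The normalization gives $1\le|g_0|\prod_i(1+|z_i|)$.
The claim follows from $|t-z_i|/(1+|z_i|)\ge|t-z_i|/(1+t+|t-z_i|)\ge\varrho(t)/(2+t)$.
\end{proof}

\subsection{Algorithm}
To compare different sampling periods, we describe a basis by a matrix $P_0$ and a Hurwitz matrix $\Lambda$, neither of which depends on $\Delta$.
The coefficient vector $\theta$ generates the sequence $q_\theta(k\Delta)$, where
\begin{equation}\label{eq:q}
q_\theta(t):=P_0e^{\Lambda t}\theta .
\end{equation}
The space $\cP_d$ with $a=e^{-p\Delta}$ and $p>0$ corresponds to
\begin{equation}\label{eq:lag}
q_\theta(t)=e^{-pt}(\theta_1+\theta_2t+\cdots+\theta_dt^{d-1}).
\end{equation}
Algorithm~\ref{alg} is the algorithm of~\cite{Tahori} in these coordinates, with a zero reference, the covariance $\sigma^2I$, and the exact shift as the warm start.
Following~\cite{Williams}, the clip is treated as part of the plant model.
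Here $S$ is the trajectory cost and $\lambda>0$ is the temperature.

\begin{algorithm}[ht]
\caption{Clipped Laguerre-MPPI}\label{alg}
\begin{algorithmic}[1]
\Require $M$, $T$, $\lambda$, $\sigma$, $(P_0,\Lambda)$, $\hat\varpi$
\For{$k=0,1,2,\ldots$}
\State Draw $\theta^1,\ldots,\theta^M$ independently from $\mathcal N(\hat\varpi,\sigma^2I)$
\State Simulate each $V^i:=(\sat q_{\theta^i}(j\Delta))_{0\le j<T}$ from $x(k)$
\State $w^i\gets\exp(-S(V^i)/\lambda-\hat\varpi^\top\theta^i/\sigma^2)$
\State $\varpi^\dagger\gets\sum_iw^i\theta^i/\sum_iw^i$
\State Apply $u(k)=\sat(P_0\varpi^\dagger)$ and set $\hat\varpi\gets e^{\Lambda\Delta}\varpi^\dagger$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{COMPLETENESS OF THE CLIPPED BASIS}\label{sec:complete}
Section~\ref{sec:main} states which bases lose no reachable state.
Section~\ref{sec:proof1} gives the proof, and Section~\ref{sec:related} discusses earlier work.

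\subsection{Search Dimension and Basis Selection}\label{sec:main}
\begin{assumption}\label{ass:tri}
The plant has one input and the triangular form
\[
\dot x_i=f_i(x_1,\ldots,x_{i+1}),\quad i=1,\ldots,n,\qquad x_{n+1}:=u.
\]
The map $f$ is continuously differentiable with a bounded Jacobian, and each $\partial f_i/\partial x_{i+1}$ vanishes nowhere.
\end{assumption}

We call such a plant a \emph{cascade} if each $f_i$ depends only on $(x_i,x_{i+1})$.
Every controllable single-input linear plant with real poles $\mu_1,\ldots,\mu_n$ is similar to the cascade $\dot x_i=\mu_ix_i+x_{i+1}$.
No stability is assumed.

\begin{definition}
A space $\cP$ of sequences is \emph{complete} for the horizon $T$ if $E(\sat\cP)=E(\cU)$.
\end{definition}

Searching a complete space meets every terminal constraint that can be met, and attains the global minimum of every continuous terminal cost.

\begin{theorem}\label{thm:complete}
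Suppose that Assumption~\ref{ass:tri} holds, and fix any initial state, any $\Delta>0$, and any pole $a\in(0,1)$.
\begin{enumerate}
\item For a cascade, $\cP_n$ is complete for every horizon $T$.
\item For a cascade, let $\mathcal I$ be a finite index set that omits one of $1,\ldots,n$. Then $\mathrm{span}\{l_i\mid i\in\mathcal I\}$ fails to be complete for all sufficiently large $T$.
\item For a cascade with $n\ge2$, a subspace $\mathcal V\subset\R^T$ satisfies $E(\mathcal V\cap\cU)=E(\cU)$ only if $\mathcal V=\R^T$.
\item For a general triangular plant, there is $t_*>0$, depending only on $n$ and the bound on the Jacobian, such that $\cP_d$ is complete whenever $\Delta\le t_*$ and $d\ge(n+1)\lceil2T\Delta/t_*\rceil$.
\end{enumerate}
\end{theorem}

Statements 1) and 2) give a selection rule that uses only the order of the plant.
Statement 3) shows that clipping lowers the necessary search dimension from $T$ to $n$.
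The value $n$ is minimal for $T\ge n$.
Indeed, the proof shows that $E(\cU)$ has an interior point, whereas a Lipschitz image of $\R^{n-1}$ has none.

\subsection{Sign Changes and Proof of Theorem~\ref{thm:complete}}\label{sec:proof1}
Clipping is monotone, so the difference of two clipped expansions changes sign rarely.
The next lemma shows that the plant cannot cancel such a difference.

\begin{lemma}\label{lem:rolle}
Under Assumption~\ref{ass:tri}, there is $t_*>0$ with the following property.
If $T\Delta\le t_*$ and distinct $U,U'\in\cU$ satisfy $E(U)=E(U')$, then $\sch(U-U')\ge n$.
The number $t_*$ depends only on $n$ and the bound on the Jacobian, and $t_*=\infty$ is allowed for a cascade.
\end{lemma}
\begin{proof}
Let $\delta$ be the difference of the two trajectories, and let $w:=U-U'$.
Averaging the Jacobian along the segment between the two state-input pairs gives
\[
\dot\delta=H(t)\delta+c_n(t)e_nw .
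\]
Here $H_{ij}=0$ for $j>i+1$.
Each of $c_n$ and $c_i:=H_{i,i+1}$ is nonzero and of constant sign.

Let $\mathrm{low}(\cdot)$ denote the strictly lower triangular part.
Consider $\dot G=-\mathrm{low}(GHG^{-1})G$ with $G(0)=I$, on the unit lower triangular matrices.
Its right-hand side is polynomial in the entries of $G$ and has bounded coefficients.
Hence the solution exists on an interval $[0,t_*]$ of the stated kind.
For a cascade, $G\equiv I$.
The matrix $GHG^{-1}$ also vanishes above its superdiagonal and has the same superdiagonal as $H$.
Since $Ge_n=e_n$, the vector $z:=G\delta$ satisfies
\begin{equation}\label{eq:chain}
\dot z_i=b_i(t)z_i+c_i(t)z_{i+1},\quad i=1,\ldots,n,\qquad z_{n+1}:=w,
\end{equation}
for some bounded functions $b_i$.

Each of $z_1,\ldots,z_n$ vanishes at both ends of the horizon.
Moreover $z_1\not\equiv0$, since otherwise \eqref{eq:chain} would give $w=0$.
Suppose that $z_i$ takes strictly alternating signs at $j$ times.
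These times cut the horizon into $j+1$ intervals, over which the increments of $e^{-\int b_i}z_i$ alternate in sign.
The derivative of this function is $e^{-\int b_i}c_iz_{i+1}$, so $z_{i+1}$ alternates at $j+1$ times.
Starting with $j=1$ for $z_1$, we find that $w$ alternates at $n+1$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
We first prove that, for $T\Delta\le t_*$ and every offset $o\in\R^T$,
\begin{equation}\label{eq:offset}
E(\sat(o+\cP_n))=E(\cU).
\end{equation}
If $T<n$, then $\cP_n=\R^T$ and there is nothing to prove.
Otherwise, let $\varsigma:\R\to(-1,1)$ be an increasing homeomorphism, and set $F(q):=E(\varsigma(o+q))$ on $\cP_n\cong\R^n$.
For $q\ne q'$, the sequence $\varsigma(o+q)-\varsigma(o+q')$ is nonzero and has the signs of $q-q'$.
By Lemmas~\ref{lem:basis} and~\ref{lem:rolle}, $F$ is injective.
Its image is open by invariance of domain, and it lies in the connected set $\mathcal R:=E((-1,1)^T)$.

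The image is also closed in $\mathcal R$.
To see this, let $F(q_j)\to E(u)$ with $u\in(-1,1)^T$.
It suffices to exclude $\|q_j\|\to\infty$.
In that case, a subsequence satisfies $q_j/\|q_j\|\to\bar q\ne0$ and $\varsigma(o+q_j)\to u^*$, where $u^*(k)=\sign\bar q(k)$ whenever $\bar q(k)\ne0$.
Thus $u^*\ne u$ and $(u^*-u)\bar q\ge0$, which gives $\sch(u^*-u)\le n-1$.
Since $E(u^*)=E(u)$, this contradicts Lemma~\ref{lem:rolle}.
Hence $F(\cP_n)=\mathcal R$.

Now take $\varsigma=(1-\alpha)\sat+\alpha\tanh$ and let $\alpha\downarrow0$.
Since $E$ is uniformly continuous, the compact set $E(\sat(o+\cP_n))$ contains $\mathcal R$.
It therefore contains the closure $E(\cU)$ of $\mathcal R$, which proves \eqref{eq:offset}.

\textit{1)} Take $o=0$ and $t_*=\infty$.

\textit{2)} Let $u^*\in\{-1,1\}^T$ have at most $n-1$ sign changes.
Every other $u\in\cU$ satisfies $\sch(u^*-u)\le n-1$.
By Lemma~\ref{lem:rolle}, $u^*$ is the only admissible input that reaches $E(u^*)$.

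Let $j\le n$ be omitted, and take $u^*=\sign l_j$ with $\sign0:=1$.
By Lemma~\ref{lem:basis}, $\sch(u^*)\le n-1$.
Completeness for the horizon $T$ thus requires a nonzero $q_T$ in the selected span with $q_T(k)l_j(k)\ge0$ for $k<T$.
Suppose that this holds for infinitely many $T$.
Normalizing $q_T$ and taking a limit gives a nonzero $\bar q$ in the span with $\bar q(k)l_j(k)\ge0$ for all $k$.
Orthogonality gives $\sum_k\bar q(k)l_j(k)=0$.
A product of two nonzero polynomials then vanishes at all nonnegative integers, which is impossible.

\textit{3)} By the uniqueness shown in 2), $\mathcal V$ contains every $\pm1$ sequence with at most one sign change.
These sequences span $\R^T$.

\textit{4)} Divide the horizon into $J\le\lceil2T\Delta/t_*\rceil$ blocks, each of duration at most $t_*$.
Given $U\in\cU$, we replace its part on each block by a sequence $u^*$ that joins the same two states and has $\sch^+(u^*)\le n$.
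Blocks with at most $n+1$ steps need no change.
On a longer block, apply \eqref{eq:offset} with $o=jl_{n+1}$ and let $j\to\infty$.
This gives $q_j\in\cP_{n+1}$ with $\|q_j\|\to\infty$ such that $\sat q_j$ joins the two states.
A subsequential limit $u^*$ of $\sat q_j$ also joins them.
It equals $\sign\bar q$ off the zeros of some nonzero $\bar q\in\cP_{n+1}$, so $\sch^+(u^*)\le n$ by 1) of Lemma~\ref{lem:basis}.
The concatenation of the blocks has $\sch^+\le(n+1)J-1$.
By 2) of Lemma~\ref{lem:basis}, it belongs to $\sat\cP_d$.
\end{proof}

\subsection{Related Works}\label{sec:related}
Earlier studies fall into three groups.

The first group reduces the number of decision variables.
Laguerre functions and other linear parameterizations are used in constrained MPC in~\cite{Wang,Rossiter,Muehlebach,Schurig}, and the use of a shift-invariant basis such as \eqref{eq:q} for stability appears in~\cite{Muehlebach}.
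These methods impose the bounds on the expansion.
Pinneri et al.~\cite{Pinneri} improved the cross-entropy method empirically by several modifications, among them correlated noise and clipping in place of truncation.
Section~\ref{sec:sampling} gives a setting in which the combination of correlation and clipping provably helps.

The second group analyzes MPPI with finitely many samples.
Yoon and Kim~\cite{YoonLTI,YoonNL} transfer stability from a globally stabilizing reference controller.
Lei et al.~\cite{Lei} allow bounded inputs and prove practical recurrence.
They assume that the optimal cost is bounded uniformly in the horizon at every state, which fails for an exponentially unstable linear plant with bounded inputs.
Ito et al.~\cite{Ito} compute the input along a stabilizing subspace and sample the rest, with guarantees that are linear-quadratic or local.
Sample requirements that grow exponentially with the horizon are derived in~\cite{Pan,Splitting}.
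Statement 3) of Theorem~\ref{thm:lower} is of that kind, whereas its statement 2) allows any covariance in time.

The third group supplies our tools.
Feldbaum's theorem bounds the number of switches of time-optimal inputs for real poles~\cite{Pontryagin}, and Sussmann~\cite{Sussmann} gave bounds for nonlinear plants.
Markov's moment problem represents the moments of bounded functions by step functions~\cite{Krein}.
The factorization behind \eqref{eq:chain} is classical in disconjugacy theory~\cite{Coppel}.
Sign conditions that make a map built from two different subspaces bijective are studied for exponential maps in~\cite{Mueller}.
Null-controllable regions are described in~\cite{HuLin}, and the second basis in Lemma~\ref{lem:match} is the form of a weighted minimum-energy input given by the maximum principle.
What is added here is that one plant-independent linear space suffices after clipping, together with the bounds on dimension and sample size.

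\section{STABILITY ANALYSIS}\label{sec:stability}
This section treats linear plants.
Section~\ref{sec:linear} sets up the problem, and Section~\ref{sec:closed} states the closed-loop guarantee, which Section~\ref{sec:proof2} proves.
Section~\ref{sec:osc} finds the number of Laguerre functions required by complex poles.

\subsection{Linear Setting}\label{sec:linear}
\begin{assumption}\label{ass:lin}
The plant is $\dot x=A_cx+B_cu$, the pair $(A_c,B_c)$ is controllable, and all eigenvalues of $A_c$ have nonnegative real parts.
The period satisfies $\Delta\le\Delta_0$, where $\Delta_0>0$ is a sufficiently small constant determined by the plant.
\end{assumption}

The plant is \emph{antistable} if all real parts are positive.
Stable modes are discussed in Remark~\ref{rem:stable}.
Let $x(k+1)=Ax(k)+Bu(k)$ be the sampled plant, and define
\[
\cM(u):=-\sum_{k\ge0}A^{-k-1}Bu(k).
\]
A finitely supported or exponentially decaying input $u$ steers $\cM(u)$ to the origin.
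Let $\cC(t)$ be the set of $\cM(u)$ over admissible inputs that vanish for $k\Delta\ge t$.
The \emph{null-controllable region} is the convex set $\cC:=\bigcup_t\cC(t)$.
No controller can bring a state outside $\cC$ into $\cC$.

Let $D:=\Delta^{-1}\int_0^\Delta e^{-A_cs}ds$, which is close to $I$, and set
\[
\langle\eta,x\rangle:=-\eta^\top D^{-1}x,\qquad h_\eta(t):=B_c^\top e^{-A_c^\top t}\eta .
\]
Since $A^{-1}B=\Delta DB_c$, we have
\begin{equation}\label{eq:pair}
\langle\eta,\cM(u)\rangle=\Delta\sum_{k\ge0}h_\eta(k\Delta)^\top u(k).
\end{equation}
The support function of $\cC(t)$ in this pairing is $H_t(\eta):=\Delta\sum_{k\Delta<t}\|h_\eta(k\Delta)\|_1$.
For unit $\eta$ and $t\ge0$,
\begin{equation}\label{eq:obs}
H_{t+1}(\eta)-H_t(\eta)\ge e^{-C(1+t)}.
\end{equation}
Indeed, $h_\eta(t+s)=h_{\eta'}(s)$ with $\|\eta'\|\ge e^{-Ct}$.
Controllability gives $\int_0^1\|h_{\eta'}\|_1ds\ge c\|\eta'\|$, and the Riemann sum differs from this integral by at most $C\Delta\|\eta'\|$.
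By \eqref{eq:obs}, $\cC(t)$ lies in the interior of $\cC(t+1)$.
In particular, $\cC$ is open and contains a ball about the origin whose radius does not depend on $\Delta$.

\begin{definition}
A basis \eqref{eq:q} with $\theta\in\R^n$ is \emph{matched} to the plant if there is a constant $C$ such that, for every unit $\theta$, some unit $\eta$ satisfies
\begin{equation}\label{eq:match}
h_{\eta,r}(t)\,q_{\theta,r}(t)\ge e^{-C(1+t)}|h_{\eta,r}(t)|^{n+1}
\end{equation}
for all $t\ge0$ and all channels $r$.
\end{definition}

\begin{lemma}\label{lem:match}
Under Assumption~\ref{ass:lin}, the following bases are matched for every $p>0$.
\begin{enumerate}
\item The Laguerre basis \eqref{eq:lag} with $d=n$, if $m=1$ and all poles are real.
\item The basis $P_0=B_c^\top$, $\Lambda=-A_c^\top-pI$, for any $m$ and any poles.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:match}.
\end{proof}

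\subsection{Closed-Loop System and Stability}\label{sec:closed}
We use the quadratic cost
\begin{equation}\label{eq:cost}
S(V)=\gamma\|x(T)\|^2+\Delta\sum_{j=0}^{T-1}x(j)^\top Wx(j),\qquad W\succeq0.
\end{equation}
A single scale $R$ sets the region, the accuracy, and the confidence.

\begin{theorem}\label{thm:closed}
Suppose that Assumption~\ref{ass:lin} holds and that the basis is matched.
Fix $W\succeq0$ and $\lambda>0$.
There are constants $C,\kappa,R_0>0$ such that, for every $R\ge R_0$, one can choose
\[
1\le T\Delta\le C\ln R,\qquad \sigma\le R^C,\qquad\gamma\le R^C
\]
with the following properties.
Let Algorithm~\ref{alg} run with the cost \eqref{eq:cost}, any $R^C\le M\le e^R$, any $x(0)\in\cC(\ln R)$, and any initial $\hat\varpi$ with $\|\hat\varpi\|\le\sigma$.
\begin{enumerate}
\item Each sample of the first update has its terminal state in $\cC$ with probability at least $R^{-C}$.
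\item For every $K_{\rm f}$, with probability at least $1-K_{\rm f}e^{-R}$,
\[
x(k)\in\cC\quad\text{and}\quad\|x(k)\|\le R^Ce^{-\kappa k\Delta}+\frac1R\qquad\text{for all }k\le K_{\rm f}.
\]
\end{enumerate}
\end{theorem}

The sets $\cC(\ln R)$ eventually contain every compact subset of $\cC$, while the search dimension remains $n$.
The number of samples does not grow as $\Delta\to0$, although the number $T$ of predicted steps does.

\begin{corollary}\label{cor:eps}
If the plant is also antistable, then for small $\eps$ the conclusions of Theorem~\ref{thm:closed} hold on $(1-\eps)\cC$ with $R=\eps^{-C}$.
Hence $n$ coefficients and a number of samples polynomial in $1/\eps$ suffice on this set.
\end{corollary}
\begin{proof}
For unit $\eta$, we have $H_\infty(\eta)\ge c$ and $H_\infty(\eta)-H_t(\eta)\le Ce^{-ct}$.
Comparing support functions gives $(1-\eps)\cC\subset\cC(C\ln(1/\eps))$.
\end{proof}

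\subsection{Coefficient Coordinates and Proof of Theorem~\ref{thm:closed}}\label{sec:proof2}
Let
\[
\Psi(\theta):=\cM\bigl((\sat q_\theta(k\Delta))_{k\ge0}\bigr)
\]
be the state that the coefficient $\theta$ steers to the origin.
The next lemma shows that $\theta$ is a global coordinate on $\cC$, in which the saturated motion is linear.

\begin{lemma}\label{lem:psi}
Under Assumption~\ref{ass:lin}, a matched basis has the following properties.
\begin{enumerate}
\item $\|\Psi(\theta)-\Psi(\theta')\|\le C\|\theta-\theta'\|$. If $\|\theta\|,\|\theta'\|\le Q$ with $Q\ge2$, then $\|\Psi(\theta)-\Psi(\theta')\|\ge Q^{-C}\|\theta-\theta'\|$.
\item If $\Psi(\theta)\in\cC(t)$, then $\|\theta\|\le e^{C(1+t)}$.
\item $\Psi$ is a homeomorphism from $\R^n$ onto $\cC$, and
\begin{equation}\label{eq:conj}
A\Psi(\theta)+B\sat(P_0\theta)=\Psi(e^{\Lambda\Delta}\theta).
\end{equation}
\end{enumerate}
\end{lemma}
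\begin{proof}
See Appendix~\ref{app:psi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
We show that the weighted average stays close to $\theta_k:=\Psi^{-1}(x(k))$.
Choose $C_0\ge1$ and $\kappa>0$ with $\|e^{\Lambda t}\|\le C_0e^{-\kappa t}$.
By 2) of Lemma~\ref{lem:psi}, there is a fixed power $Q\ge R$ of $R$ such that $C_0\|\theta_0\|+1\le Q$ for every allowed $x(0)$.
Set $\sigma:=2C_0Q$.

\textit{Step 1: Accurate updates give stability.}
Suppose that $\|\theta_k\|\le Q$ and $\|\varpi^\dagger-\theta_k\|\le\zeta\le1$.
With $\theta':=e^{\Lambda\Delta}\theta_k$, \eqref{eq:conj} gives $\|x(k+1)-\Psi(\theta')\|\le C\Delta\zeta$.
The image under $\Psi$ of the open unit ball about $\theta'$ is open, and its boundary is at distance at least $Q^{-C}$ from $\Psi(\theta')$.
For $\zeta$ below a fixed negative power of $Q$, this image therefore contains $x(k+1)$, and
\[
\|\theta_{k+1}-e^{\Lambda\Delta}\theta_k\|\le Q^C\Delta\zeta .
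\]
As long as all updates have accuracy $\zeta$, summation gives $\|\theta_k-e^{\Lambda k\Delta}\theta_0\|\le Q^C\zeta$.
Fix $\zeta$ as a negative power of $R$ so that this bound is at most $1$, and its product with the Lipschitz constant of $\Psi$ is at most $1/R$.
By induction, accurate updates preserve
\begin{equation}\label{eq:inv}
x(k)\in\cC,\qquad\|\theta_k\|\le Q,\qquad\|\hat\varpi\|\le\sigma,
\end{equation}
and they yield the bound on $\|x(k)\|$ in 2).
It remains to show that, given \eqref{eq:inv}, an update is inaccurate with conditional probability at most $e^{-R}$.

\textit{Step 2: Costs of the samples.}
Let $t_h:=T\Delta\in[C_1\ln R,\,C_1\ln R+\Delta]$ and $\gamma:=e^{2\kappa t_h}$.
The constant $C_1$ is chosen below, and the other constants in this step do not depend on it.
By \eqref{eq:conj} and linearity, the sample $\theta$ produces the predicted states
\begin{equation}\label{eq:roll}
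\xi(j)=A^j\bigl(\Psi(\theta_k)-\Psi(\theta)\bigr)+\Psi(e^{\Lambda j\Delta}\theta).
\end{equation}
Call $\theta$ \emph{good} if $\|\theta-\theta_k\|\le e^{-(\kappa+\|A_c\|)t_h}$.
A good sample has $\|\xi(j)\|\le CQe^{-\kappa j\Delta}$ for $j\le T$, so its cost is at most $CQ^2$.
For large $C_1$, its terminal state lies in $\cC$.

Call $\theta$ \emph{bad} if $\|\theta-\theta_k\|>\zeta/2$.
Since $M\le e^R$, a Gaussian tail bound shows that all samples have norm at most $Q':=C\sigma\sqrt R$, except with probability $e^{-2R}$.
Assumption~\ref{ass:lin} gives $\|e^{-A_ct_h}\|\le C(1+t_h)^n$.
By \eqref{eq:roll} and 1) of Lemma~\ref{lem:psi}, a bad sample of norm at most $Q'$ satisfies
\[
\|\xi(T)\|\ge c(1+t_h)^{-n}(Q')^{-C}\zeta-CQ'e^{-\kappa t_h}\ge e^{-\kappa t_h/2}
\]
once $C_1$ is large.
Its cost is then at least $e^{\kappa t_h}\ge R^{\kappa C_1}$.

Suppose that all samples have norm at most $Q'$ and that one of them is good.
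Then $|\hat\varpi^\top\theta^i|/\sigma^2\le C\sqrt R$ for all $i$, and
\[
\|\varpi^\dagger-\theta_k\|\le\frac\zeta2+2Q'e^R\exp\Bigl(C\sqrt R-\frac{R^{\kappa C_1}-CQ^2}{\lambda}\Bigr).
\]
We fix $C_1$ so large that the right-hand side is at most $\zeta$.

\textit{Step 3: Existence of a good sample.}
Every good $\theta$ is within $2\sigma$ of $\hat\varpi$, where the sampling density is at least $c\sigma^{-n}$.
Hence each sample is good with probability at least $R^{-C_2}$ for some constant $C_2$, which proves 1).
For $M\ge2R^{C_2+1}$, no sample is good with probability at most $e^{-2R}$.
The update is thus inaccurate with probability at most $2e^{-2R}\le e^{-R}$.
A union bound over the first inaccurate update proves 2).
\end{proof}

\begin{remark}\label{rem:stable}
Stable modes need no coefficients.
Append a decoupled Hurwitz subsystem that is driven by the same input and has an initial state of norm at most $R$, and choose $\kappa$ below its decay rate.
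Its state stays below $CR$, since the input is bounded.
The estimate for good samples in Step 2 still holds, and the cost of a bad sample retains its lower bound.
The applied input differs from $\sat q_{\theta_0}(k\Delta)$ by $O(1/R)$, so the appended state also decays to a residual $O(1/R)$.
\end{remark}

\subsection{Oscillatory Modes}\label{sec:osc}
For complex poles, Lemma~\ref{lem:match} uses a basis that depends on the plant.
We now determine the cost of keeping the Laguerre basis.
Let $d(\eps)$ be the smallest $d$ such that every state in $(1-\eps)\cC$ is steered asymptotically to the origin by some input $\sat q$ with $q\in\cP_d^m$.

\begin{theorem}\label{thm:osc}
Suppose that Assumption~\ref{ass:lin} holds and that the plant is antistable.
Let $\beta:=\max|\im\mu|/\re\mu$ over the eigenvalues $\mu$ of $A_c$.
Then, uniformly in $a$ and $\Delta$,
\[
\lim_{\eps\to0}\frac{d(\eps)}{\ln(1/\eps)}=\frac\beta\pi .
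\]
If $\beta=0$, then $d(\eps)\le n$ for every $\eps\in(0,1)$, for any number of inputs.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:osc}.
\end{proof}

Thus the growth rate is set by the single pole that oscillates most during one $e$-fold of growth.
The contributions of different poles do not add.

\section{SAMPLING EFFICIENCY ANALYSIS}\label{sec:sampling}
We compare sampling distributions on two planning problems.
In both, the distribution may depend on the plant, $\eps$, and $\Delta$, but not on the instance.
This is the situation of a warm-started update just after an unforeseen change of target or state.

\begin{problem}[Reaching]\label{prob:reach}
Assumption~\ref{ass:tri} holds, the initial state is fixed, and $1\le T\Delta\le\bar t$ for a fixed $\bar t$.
Given a target $y\in E(\cU)$, find $U\in\cU$ with $\|E(U)-y\|\le\eps$.
\end{problem}

\begin{problem}[Recovery]\label{prob:rec}
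Assumption~\ref{ass:lin} holds, the plant is antistable, and $T\Delta\ge1$.
Given $x(0)\in(1-\eps)\cC$, find $U\in\cU$ with $x(T)\in\cC$.
\end{problem}

\subsection{Clipped Laguerre Sampling}
For Problem~\ref{prob:rec}, Corollary~\ref{cor:eps} and 1) of Theorem~\ref{thm:closed} give a success probability of at least $\eps^C$ per sample, with a matched basis and the horizon chosen there.
For Problem~\ref{prob:reach}, the exponent is explicit.

\begin{theorem}\label{thm:upper}
In Problem~\ref{prob:reach}, fix $p>0$ and $d\ge2$.
Suppose that $T\ge d$ and that $\cP_d$ is complete for $a=e^{-p\Delta}$.
Let $\eps\in(0,1)$, and draw $\theta$ in \eqref{eq:lag} from $\mathcal N(0,\sigma^2I)$ with $\sigma=\eps^{-(d-1)}$.
Then, for every target, $\sat q_\theta$ is a solution with probability at least $c\,\eps^{d^2}$.
For a cascade with $n\ge2$, one can take $d=n$.
\end{theorem}
\begin{proof}
By completeness, the target is $E(\sat q_{\bar\theta})$ for some $\bar\theta$.
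We claim that, for every $\delta\in(0,1)$, there is $\theta'$ with
\begin{equation}\label{eq:trim}
\|\theta'\|\le C\delta^{-(d-1)},\qquad\Delta\sum_{k<T}|\sat q_{\theta'}(k\Delta)-\sat q_{\bar\theta}(k\Delta)|\le C\delta .
\end{equation}
Suppose first that $\Delta\ge\delta$.
The coefficients that give the same clipped sequence as $\bar\theta$ form a polyhedron.
It contains no line because $T\ge d$, so it has a vertex $\theta'$.
There, $|q_{\theta'}|\le1$ at $d$ distinct sampling times, and Lagrange interpolation gives $\|\theta'\|\le C\Delta^{-(d-1)}$.

Suppose next that $\Delta<\delta$.
If $\|\bar\theta\|\le\delta^{-(d-1)}$, take $\theta'=\bar\theta$.
Otherwise, scale $\bar\theta$ down to the norm $\delta^{-(d-1)}$.
The clipped sequence changes only where $|q_{\theta'}|<1$.
By 3) of Lemma~\ref{lem:basis}, $\varrho(t)\le C\delta$ at these times, so the affected steps have total duration at most $C\delta$.
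This proves \eqref{eq:trim}.

Gronwall's inequality gives $\|E(U)-E(U')\|\le C\Delta\|U-U'\|_1$.
Take $\delta=c\eps$ with $c$ small.
Then every $\theta$ within $\delta$ of $\theta'$ gives a solution.
Since $\|\theta'\|\le C\sigma$, this ball has probability at least $c(\eps/\sigma)^d=c\,\eps^{d^2}$.
\end{proof}

\subsection{Sampling without Clipping or without Correlation}
A probability measure $\nu$ is \emph{log-concave} if $\nu(\alpha X+(1-\alpha)Y)\ge\nu(X)^\alpha\nu(Y)^{1-\alpha}$ for all compact $X,Y$ and $\alpha\in(0,1)$.
This class contains all Gaussian measures, degenerate or not, and the uniform measures on convex bodies.
It is closed under linear maps and under conditioning on convex sets~\cite{Borell}.
It therefore covers white, colored, spline, Fourier, and Laguerre Gaussian sampling whenever inadmissible samples are rejected or the distribution is truncated to $\cU$.

\begin{theorem}\label{thm:lower}
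Consider either Problem~\ref{prob:reach} for a cascade with $n\ge2$, or Problem~\ref{prob:rec} for a plant such that $b$ and $A_cb$ are linearly independent for some column $b$ of $B_c$.
There is $c>0$ such that the following hold for all sufficiently small $\eps$ and $\Delta$, with
\[
K:=\bigl\lfloor c\min\{\eps^{-1/2},\Delta^{-1}\}\bigr\rfloor .
\]
\begin{enumerate}
\item An affine subspace of $\R^{m\times T}$ that contains a solution of every instance has dimension at least $K$.
\item Let $M$ sequences be drawn from a log-concave distribution. For some instance, the probability that the convex hull of the admissible samples contains a solution is at most $M2^{-K}$.
\item Let $M$ sequences be drawn from a distribution under which the inputs at different times are independent. For some instance, the same probability is at most $Me^{-c/\Delta}$.
\end{enumerate}
\end{theorem}

The convex hull contains every weighted average, so 2) and 3) hold for every cost and temperature.
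Statement 3) includes conventional MPPI with clipped samples.

\begin{proof}
We construct instances that force a sharp reversal of the input at a prescribed time, and then compare two volumes.

\textit{Step 1: Forced reversals.}
We show that there are $t_1\in(0,1]$ and a channel $r$ with the following property.
Let $t_1'$ be the last sampling time in $[0,t_1]$.
For each sampling time $s\in[0,t_1']$, there is an instance all of whose solutions satisfy
\begin{equation}\label{eq:loss}
\int_0^{t_1'}|t-s|\,|u_r(t)-\sign(t-s)|\,dt\le C\eps .
\end{equation}

For Problem~\ref{prob:reach}, take $t_1=1$ and the target reached by $\sign(t-s)$.
Let $u$ be a solution and set $w:=\sign(t-s)-u$, so that $(t-s)w\ge0$.
After multiplication by integrating factors, the last two equations of \eqref{eq:chain} read $\dot\chi_1=\alpha_1\chi_2$ and $\dot\chi_2=\alpha_2w$.
Each $\alpha_i$ has constant sign, and $c\le|\alpha_i|\le C$ because all trajectories stay in a fixed compact set.
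With $\psi(t):=\int_s^t\alpha_1$, the derivative of $\psi\chi_2-\chi_1$ is $\psi\alpha_2w$, which does not change sign.
Since $\chi(0)=0$ and $\|\chi(T\Delta)\|\le C\eps$, integration gives \eqref{eq:loss}.

For Problem~\ref{prob:rec}, let $r$ be the channel of $b$.
Choose $\eta_0$ such that $h:=h_{\eta_0,r}$ has $h(0)=0$ and $h'(0)=1$.
Choose $t_1$ such that $h(t)/t\ge1/2$ for $0<|t|\le t_1$.
Let $\eta:=e^{A_c^\top(s-\Delta/2)}\eta_0$, and take $x(0)\in(1-\eps)\cC$ with $\langle\eta,x(0)\rangle\ge(1-2\eps)H_\infty(\eta)$.
A solution extends to an admissible input $u$ with $x(0)=\cM(u)$.
By \eqref{eq:pair},
\[
\Delta\sum_{k\ge0}\bigl(\|h_\eta(k\Delta)\|_1-h_\eta(k\Delta)^\top u(k)\bigr)\le2\eps H_\infty(\eta)\le C\eps .
\]
Every step and channel contributes a nonnegative amount, and $h_{\eta,r}(k\Delta)=h(k\Delta+\Delta/2-s)$.
Keeping the channel $r$ and the steps before $t_1'$ gives \eqref{eq:loss}.

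\textit{Step 2: Block averages.}
Let $N:=\lfloor t_1/(K\Delta)\rfloor$.
For small $c$, we have $N\ge1$ and $N\Delta\ge t_1/(2K)$.
Let $Y(U)\in\R^K$ list the averages of $u_r$ over the first $K$ blocks of $N$ steps.
For $j=0,\ldots,K$, consider the instance with $s=jN\Delta$, and let $v_j\in\R^K$ have its first $j$ entries equal to $-1$ and the rest equal to $1$.
Splitting \eqref{eq:loss} at $|t-s|=\sqrt\eps$ gives $\int_0^{t_1'}|u_r-\sign(t-s)|\,dt\le C\sqrt\eps$.
For small $c$, \eqref{eq:loss} therefore implies
\begin{equation}\label{eq:ball}
\|Y(U)-v_j\|_1\le CK\sqrt\eps\le\tfrac12 .
\end{equation}
The left-hand side of \eqref{eq:loss} is affine on $\cU$.
Hence, if a convex combination of admissible samples solves the $j$-th instance, one of these samples satisfies \eqref{eq:loss}, and thus \eqref{eq:ball}.

\textit{Step 3: Dimension.}
Let $U_j$ solve the $j$-th instance.
Then $Y(U_{j-1})-Y(U_j)$ differs from $2e_j$ by at most $1$ in the $\ell_1$ norm.
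These $K$ vectors form a strictly column diagonally dominant matrix and are linearly independent.
This proves 1).

\textit{Step 4: Log-concave distributions.}
Let $\nu$ be the law of $Y(U)$, and let $\mathcal B$ be the closed $\ell_1$ ball of radius $1/2$.
The function $z\mapsto\nu(z+\mathcal B)$ is log-concave.
It is therefore at least $\pi_0:=\min_j\nu(v_j+\mathcal B)$ on the simplex
\[
\mathrm{conv}\{v_0,\ldots,v_K\}=\{-1\le z_1\le\cdots\le z_K\le1\},
\]
whose volume is $2^K/K!$.
By Fubini's theorem, its integral over $\R^K$ equals the volume $1/K!$ of $\mathcal B$.
Hence $\pi_0\le2^{-K}$, and a union bound over the samples proves 2).

\textit{Step 5: Independent inputs.}
Repeat Step 2 with one block, so that $N\ge t_1/(2\Delta)$.
The two instances require an admissible sample with $Y\ge1/2$ and $Y\le-1/2$, respectively.
On admissible samples, $Y$ equals the average of the $N$ independent variables $\sat u_r(k)$.
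The mean of this average is at distance at least $1/2$ from one of the two required ranges.
Hoeffding's inequality bounds the probability of that range by $e^{-N/8}$, which proves 3).
\end{proof}

Table~\ref{tab} collects the results for cascades.

\begin{table}[ht]
\centering
\caption{Requirements for solving every instance of Problem~\ref{prob:reach} with probability at least $1/2$ in one update, for a cascade with $n\ge2$, small $\eps$, and $\Delta\le\sqrt\eps$.}\label{tab}
\smallskip
\begin{tabular}{lll}
\hline
Sampling & Search dimension & Number of samples\\
\hline
Conventional MPPI, clipped or truncated & $T$ & at least $\exp(c/\Delta)$\\
Gaussian in any basis, truncated & at least $c\,\eps^{-1/2}$ & at least $\exp(c\,\eps^{-1/2})$\\
Gaussian in the Laguerre basis, clipped & $n$ & at most $C\eps^{-n^2}$\\
\hline
\end{tabular}
\end{table}

\section{EXAMPLES}
The following examples are direct consequences of the theorems.

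\subsection{Mobile Robot}
The robot in~\cite{Tahori} consists of two double integrators.
Bound each acceleration.
Each axis is a cascade with $n=2$, so the clipped functions $l_1,l_2$ reach every attainable position and velocity, for every horizon.
For long horizons, no finite selection that omits $l_1$ or $l_2$ does so.
The second basis of Lemma~\ref{lem:match} spans exactly $\cP_2$ on each axis, and $\cC=\R^4$.
In the absence of obstacles, Theorem~\ref{thm:closed} thus applies to every bounded set of initial states with four coefficients.

\subsection{Longitudinal Vehicle Model}
Consider $\dot x_1=x_2$, $\dot x_2=-\phi_1(x_2)+\phi_2(x_3)$, and $\dot x_3=-x_3+u$.
The resistance $\phi_1$ and the traction map $\phi_2$ have bounded continuous derivatives, and $\phi_2'>0$.
This is a cascade, so three clipped Laguerre functions are complete for all such $\phi_1,\phi_2$.
A restricted basis needs $T$ functions.

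\subsection{Pendulum}
The plant $\dot x_1=x_2$, $\dot x_2=\sin x_1+u$ is triangular but is not a cascade.
The equation for $G$ in Lemma~\ref{lem:rolle} becomes $\dot G_{21}=G_{21}^2-H_{21}(t)$ with $|H_{21}|\le1$.
Thus $|G_{21}(t)|\le\tan t$, and $t_*=3/2$ is allowed.
For $\Delta\le3/2$, the space $\cP_d$ is therefore complete with $d=3\lceil4T\Delta/3\rceil$.
In particular, it performs a swing-up whenever any admissible input of that duration does.

\section{CONCLUSIONS}
We analyzed Laguerre-MPPI under input bounds.
For single-input cascades of order $n$, the first $n$ clipped Laguerre functions lose no reachable state, and every selection with this property for all horizons contains them.
For $n\ge2$ and fast sampling, one update needs polynomially many clipped Laguerre samples, whereas log-concave and temporally independent sampling need $\exp(\Omega(\eps^{-1/2}))$.
For linear plants with a matched basis, the finite-sample algorithm can be tuned to practically stabilize any compact subset of the null-controllable region, with high probability on finite time intervals.

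The closed-loop guarantee uses exactly $n$ coefficients and a large terminal weight, and its exponents are not optimized.
Guarantees on the running cost with more coefficients, and a closed-loop theorem for nonlinear cascades, remain open.

\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:match}}\label{app:match}
\begin{proof}
\textit{1)} By controllability, $h_\eta\not\equiv0$ for $\eta\ne0$.
This function solves a linear differential equation of order $n$ with constant coefficients and real characteristic roots.
By repeated use of Rolle's theorem, it has at most $n-1$ real zeros, counted with multiplicity.

Write $q_\theta=e^{-pt}g(t)$, and let $z_1,\ldots,z_j$ be the roots of $g$, where $j\le n-1$.
Choose a unit $\eta$ such that $h_\eta$ vanishes at $\re z_1,\ldots,\re z_j$, and a further $n-1-j$ times at $-1$, with multiplicities.
This is possible because there are only $n-1$ linear conditions.
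These are then all the real zeros of $h_\eta$, so $h_\eta(t)/\prod_i(t-\re z_i)$ has constant sign for $t\ge0$.
The nonreal roots of $g$ come in conjugate pairs.
Hence, after replacing $\eta$ by $-\eta$ if necessary, $h_\eta g\ge0$ for $t\ge0$.

If $\varrho(t)<1$, then $h_\eta$ has a zero within $\varrho(t)$ of $t$.
Both $h_\eta$ and its derivative are bounded by $e^{C(1+t)}$ on $[t-1,t+1]$.
Thus $|h_\eta(t)|\le e^{C(1+t)}\varrho(t)$ in all cases.
Statement 3) of Lemma~\ref{lem:basis} now gives $|h_\eta(t)|^n\le e^{C(1+t)}|q_\theta(t)|$, which proves \eqref{eq:match}.

\textit{2)} The matrix $\Lambda$ is Hurwitz, and $q_\theta=e^{-pt}h_\theta$.
Take $\eta=\theta$ and use $|h_{\eta,r}(t)|\le e^{C(1+t)}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:psi}}\label{app:psi}
\begin{proof}
\textit{1)} We have $\|A^{-k-1}B\|\le C\Delta(1+k\Delta)^n$, the basis decays exponentially, and $\sat$ is $1$-Lipschitz.
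This gives the convergence of the series and the upper bound.

For the lower bound, let $\eta$ be matched to $(\theta-\theta')/\|\theta-\theta'\|$.
Since $\sat$ is nondecreasing, every term $h_{\eta,r}(\sat q_{\theta,r}-\sat q_{\theta',r})$ is nonnegative.
From some time $t_Q\le C\ln Q$ on, neither input saturates.
Hence \eqref{eq:pair} and \eqref{eq:match} give
\[
\langle\eta,\Psi(\theta)-\Psi(\theta')\rangle\ge\|\theta-\theta'\|\,e^{-C(2+t_Q)}\,\Delta\sum_{t_Q\le k\Delta<t_Q+1}\ \sum_r|h_{\eta,r}(k\Delta)|^{n+1}.
\]
By H\"older's inequality and \eqref{eq:obs}, the right-hand side is at least $Q^{-C}\|\theta-\theta'\|$.

\textit{2)} Let $\theta\ne0$, and let $\eta$ be matched to $\theta/\|\theta\|$.
Each term $h_{\eta,r}\sat q_{\theta,r}$ is nonnegative, and it equals $|h_{\eta,r}|$ unless $|q_{\theta,r}|<1$.
In the latter case, at times up to $t+1$, \eqref{eq:match} gives $|h_{\eta,r}|\le e^{C(1+t)}\|\theta\|^{-1/n}$.
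Therefore
\[
H_t(\eta)\ge\langle\eta,\Psi(\theta)\rangle\ge H_{t+1}(\eta)-e^{C(1+t)}\|\theta\|^{-1/n},
\]
and the claim follows from \eqref{eq:obs}.

\textit{3)} Separating the first term of the series gives \eqref{eq:conj}.
The resulting trajectory from $\Psi(\theta)$ tends to the origin and thus enters $\cC(1)$, so $\Psi(\theta)\in\cC$.
By 1) and invariance of domain, $\Psi$ is a homeomorphism onto an open subset of $\cC$.
Suppose that $\Psi(\theta_i)\to x\in\cC(t)$.
Then $\Psi(\theta_i)\in\cC(t+1)$ for large $i$, the sequence $\theta_i$ is bounded by 2), and $x$ belongs to the image.
The image is thus open and closed in the connected set $\cC$, and hence equals $\cC$.
\end{proof}

\section{Proof of Theorem~\ref{thm:osc}}\label{app:osc}
\begin{proof}
We count the sign changes of $h_\eta$ that occur before it becomes negligible, and show that reproducing them is sufficient and necessary.
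For $\delta\in(0,1/2)$, let $Z(\delta)$ be the supremum of the number of zeros of $h_{\eta,r}$ in $[0,t]$, over unit $\eta$, channels $r$, and times $t\ge0$ with $|h_{\eta,r}(t)|\ge\delta$.

\textit{Step 1: Counting zeros.}
We show that
\begin{equation}\label{eq:count}
\limsup_{\delta\to0}\frac{Z(\delta)}{\ln(1/\delta)}\le\frac\beta\pi .
\end{equation}
Take $L_i\to\infty$, functions $h_i$ of the above kind, and times $t_i$ with $|h_i(t_i)|\ge e^{-L_i}$.
Write $h_i(z)=\sum_jg_{ij}(z)e^{-\mu_jz}$, where $\mu_j$ are the distinct eigenvalues of $A_c$.
The polynomials $g_{ij}$ have degree below $n$ and bounded coefficients.
Write $g_{ij}(L_iz)=e^{L_i\alpha_{ij}}\hat g_{ij}(z)$, where $\hat g_{ij}$ has a unit coefficient vector and $\alpha_{ij}=-\infty$ is allowed.
Since $|h_i(t)|\le Ce^{-ct}$, we may pass to a subsequence along which
\[
\alpha_{ij}\to\alpha_j\in[-\infty,0],\qquad\hat g_{ij}\to\hat g_j\ne0,\qquad t_i/L_i\to s_*<\infty .
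\]
On the complex plane, define
\[
\varphi_i(z):=\frac1{L_i}\ln|h_i(L_iz)|,\qquad\varphi(z):=\max_j\bigl(\alpha_j-\re(\mu_jz)\bigr).
\]
The triangle inequality gives $\varphi_i(z)\le\max_j(\alpha_{ij}-\re(\mu_jz))+o(1)$, locally uniformly.
Hence $\varphi(s_*)\ge-1$, and in particular $\varphi$ is finite.
Outside finitely many lines and the roots of the $\hat g_j$, one term of $h_i(L_iz)$ dominates, so $\varphi_i\to\varphi$ almost everywhere.

We use the following fact~\cite[Theorem~4.1.9]{Hormander}.
A sequence of subharmonic functions on a domain that is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence that converges in $L^1_{\rm loc}$.
It follows that $\varphi_i\to\varphi$ in $L^1_{\rm loc}$.
The measure $\nabla^2\varphi_i/(2\pi)$, where $\nabla^2$ is the Laplacian, counts the zeros of $h_i(L_iz)$ with weight $1/L_i$.
These measures converge vaguely to $\nu:=\nabla^2\varphi/(2\pi)$.
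Hence the number of zeros of $h_i$ in $[0,t_i]$ is at most $(\nu([0,s_*])+o(1))L_i$.

The function $\varphi$ is convex and piecewise affine.
Thus $\nu$ has no atoms and is carried by the edges of $\varphi$, with linear density equal to the size of the gradient jump divided by $2\pi$.
At all but finitely many real $s$, every index $j$ that attains the maximum has $\re\mu_j=-\varphi'(s)$, where the derivative is taken along the real axis.
These indices satisfy $|\im\mu_j|\le-\beta\varphi'(s)$.
The gradient jump across the real axis is therefore at most $-2\beta\varphi'(s)$, and
\[
\nu([0,s_*])\le\frac\beta\pi\bigl(\varphi(0)-\varphi(s_*)\bigr)\le\frac\beta\pi .
\]
This proves \eqref{eq:count}.
If $\beta=0$, Rolle's theorem gives $Z(\delta)\le n-1$ for all $\delta$, as in Appendix~\ref{app:match}.

\textit{Step 2: Upper bound.}
Let $\eps$ be small, $\delta:=\eps/\ln^2(1/\eps)$, and $d:=Z(\delta)+1$.
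For each unit $\eta$, 1) of Lemma~\ref{lem:basis} and scaling give $q\in\cP_d^m$ with
\begin{equation}\label{eq:select}
q_r(k)\sign h_{\eta,r}(k\Delta)\ge1\quad\text{whenever }|h_{\eta,r}(k\Delta)|\ge\delta .
\end{equation}
These are finitely many conditions, and they are convex in $q$.
Since $h_\eta(t)\to0$ uniformly in $\eta$, the same $q$ satisfies \eqref{eq:select} for all nearby $\eta$.
A partition of unity therefore gives a continuous map $\eta\mapsto q^\eta$ on the unit sphere that satisfies \eqref{eq:select}.
Extend it to the unit ball by $q^{s\eta}:=sq^\eta$ for $s\in[0,1]$.
On the sphere, \eqref{eq:pair} gives
\[
\langle\eta,\cM(\sat q^\eta)\rangle\ge H_\infty(\eta)-2m\Delta\sum_{k\ge0}\min\{\delta,Ce^{-ck\Delta}\}\ge H_\infty(\eta)-C\delta\ln\frac1\delta>(1-\eps)H_\infty(\eta).
\]
For $x\in(1-\eps)\cC$, the continuous vector field $\eta\mapsto-D^{-1}(\cM(\sat q^\eta)-x)$ thus points outward on the sphere.
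By Brouwer's theorem, it vanishes at some point of the ball.
Hence $d(\eps)\le Z(\delta)+1$.
Together with Step 1 and the monotonicity of $d(\eps)$, this proves both upper bounds.

\textit{Step 3: Lower bound.}
Let $\beta>0$, and let $\alpha+\mathrm i\omega$ be an eigenvalue with $\omega=\beta\alpha$.
By controllability, a corresponding eigenvector of $A_c^\top$ is not annihilated by $B_c^\top$.
The real part $\eta$ of a suitable multiple of it gives $h_{\eta,r}(t)=e^{-\alpha t}\cos\omega t$ in some channel $r$.
Consider the intervals $|t-j\pi/\omega|\le\pi/(4\omega)$ for $j=1,\ldots,d+1$.
The sign of $h_{\eta,r}$ alternates between them, and each contains at least $c/\Delta$ sampling times.
A sequence in $\cP_d$ has at most $d-1$ sign changes.
Hence, for every $q\in\cP_d^m$, we have $h_{\eta,r}q_r\le0$ at all sampling times of one of these intervals.
By \eqref{eq:pair},
\[
\langle\eta,\cM(\sat q)\rangle\le H_\infty(\eta)-ce^{-\pi d/\beta}.
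\]
The only state that $\sat q$ steers to the origin is $\cM(\sat q)$.
Covering $(1-\eps)\cC$ therefore requires $\eps H_\infty(\eta)\ge ce^{-\pi d/\beta}$, that is, $d(\eps)\ge(\beta/\pi)\ln(1/\eps)-C$.
\end{proof}

\end{document}
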